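# Sharp asymptotics for constant-step gradient descent under local interpolation inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal's proof of the exact last-gradient bound for constant-step gradient descent uses interpolation inequalities between all pairs of iterates. We ask what can be proved using only the minimizer and pairs at most $k$ steps apart. Let $\kappa$ be the condition ratio and $h$ the normalized step, and let the horizon $N$ tend to infinity.

Suppose that $\kappa N$ has a finite limit, $2-h\sim\beta\log N/N$ with $\beta>0$, and $2\le k=N^{\alpha+o(1)}$ with $\alpha\in[0,1]$. If $\tau=(1-\alpha)/(2\beta)<1$, we find the asymptotically exact worst cases of the last gradient and the last objective gap: the first $\tau N$ steps drop out of the known formulas. For $\kappa=0$ and the respective optimal steps, the gradient bound loses a factor $2/(1+\alpha)$, and the objective bound loses $1/\alpha$ when $\alpha>0$. For fixed $k$ the latter loss is $\Theta(\log N/\log\log N)$, so even the order $1/N$ cannot be certified.

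For fixed $0<\kappa<1$, the least $k$ that certifies the exact last-gradient bound at the optimal step is asymptotic to $\log N/\log\frac{1+\kappa}{1-\kappa}$. All lower bounds come from explicit trajectories.

## Contents

1. Introduction
2. Identities for the interpolation quantities
3. The upper bounds with a delay
4. Sharpness of the delay
5. An exact certificate of logarithmic range
6. Sharpness of the logarithmic range
7. Scope and disclosure

# 1 Introduction

This paper determines, in two asymptotic regimes, how far the hypotheses of the exact bound in [1] can be localized in time.

Normalize the smoothness constant to one, and the minimizer and minimum value to zero. Let $0\le\kappa<1$ and $1<h<2/(1+\kappa)$. A *trajectory* consists of triples $(x_i,g_i,f_i)$, $0\le i\le N$, with vectors in a Euclidean space and $x_{i+1}=x_i-hg_i$. The index $*$ denotes the zero triple. Put

$$Q(i,j)=(1-\kappa)(f_i-f_j)-\langle g_j-\kappa g_i,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2-\tfrac\kappa2\|x_i-x_j\|^2 .$$

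A finite set of triples comes from a 1-smooth, $\kappa$-strongly convex function exactly when $Q\ge0$ on all its ordered pairs [2, Theorem 4].

Fix a *range* $k\ge1$. A pair is *admissible* if it contains $*$ or satisfies $|i-j|\le k$. A trajectory is *$k$-local* if $Q\ge0$ on admissible pairs. Equivalently, any $k+1$ consecutive triples come from one function in the class with minimizer zero and minimum zero. Define

$$G_k=\sup\frac{\|g_N\|}{\|x_0\|},\qquad V_k=\sup\frac{f_N}{\|x_0\|^2},$$

over $k$-local trajectories with $x_0\ne0$.

These are the best bounds that follow from the admissible inequalities. They also limit every potential, quadratic or not, that depends on the last $k$ triples and decreases along all $k$-step runs on functions in the class. Such a potential decreases along every $k$-local trajectory.

Write

$$a=1-\kappa h,\qquad r=h-1,\qquad S_j=h\sum_{l=1}^j a^{-l}.$$

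With all pairs allowed, the theorems of Goyal [1] and Kim [3] state that

$$G_N=\max\Big\{\frac1{1+S_N},\,r^N\Big\},\qquad V_N=\frac12\max\Big\{\frac1{1+S_{2N}},\,r^{2N}\Big\}.\tag{1.1}$$

For each criterion, the *optimal step* is the unique $h$ at which its two branches agree.

**Theorem 1.1** (Worst case under local interpolation). *Let $N\to\infty$, and let $\kappa$, $h$ and $k\ge2$ depend on $N$ so that*

$$\kappa N\to\lambda\in[0,\infty),\qquad \frac{N(2-h)}{\log N}\to\beta\in(0,\infty),\qquad \frac{\log k}{\log N}\to\alpha\in[0,1].\tag{1.2}$$

*Suppose $\tau=(1-\alpha)/(2\beta)<1$, and put $m=\lfloor\tau N\rfloor$. Then*

$$G_k\sim\max\Big\{\frac1{S_N-S_m},\,r^N\Big\},\qquad V_k\sim\frac12\max\Big\{\frac1{S_{2N}-S_{2m}},\,r^{2N}\Big\}.$$

**Theorem 1.2** (Loss at the optimal steps). *Let $\kappa N\to\lambda\in[0,\infty)$, and use for each criterion its optimal step.*

*(i) If $k\ge2$ and $\log k/\log N\to\alpha\in[0,1]$, then*

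$$\frac{G_k}{G_N}\to\frac{1-e^{-2\lambda}}{1-e^{-(1+\alpha)\lambda}},\qquad\text{and, if }\alpha>0,\qquad \frac{V_k}{V_N}\to\frac{1-e^{-4\lambda}}{1-e^{-4\alpha\lambda}}.$$

*At $\lambda=0$ the limits are $2/(1+\alpha)$ and $1/\alpha$.*

*(ii) For every fixed $k\ge1$, $V_k/V_N=\Theta(\log N/\log\log N)$.*

With fixed positive curvature a much shorter range gives the exact gradient bound, but no bounded range does.

**Theorem 1.3** (Least exact range). *Fix $0<\kappa<1$ and put $\Lambda=\log\frac{1+\kappa}{1-\kappa}$. At the optimal step for the last gradient, let $K_N$ be the least $k$ with $G_k=G_N$. There is $C=C(\kappa)$ such that, for all large $N$,*

$$\frac{\log N-3\log\log N}{\Lambda}-C\le K_N\le\frac{\log N}{\Lambda}+C .$$

*The lower bound is witnessed in dimension three by trajectories that also satisfy $Q(i,j)\ge0$ for all $i>j$.*

### 1.1 Origin of the question and prior work

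The formulas (1.1) go back to conjectures of Drori–Teboulle [5] and Taylor–Hendrickx–Glineur [2]. The known proofs of these and related formulas use very different ranges.

- Rotaru–Glineur–Patrinos [4] obtain the exact last-gradient bound relative to the initial objective gap, for all constant steps in $(0,2)$, with range two. They stress the need for nonconsecutive pairs.
- Grimmer–Shu–Wang [6] propose a certificate for $V_N$ at $\kappa=0$ and the optimal step, with positive weight on every $Q(i,j)$, $i<j$. Zhang [7] establishes it for $N\ge3$.
- Zhao [8] certifies the balanced convex step by matrices supported on intervals, including the whole horizon. Chikhi [9] and Jones [10] settle the convex last-gradient problem, as reported in [1].
- Goyal [1] treats positive curvature. The balanced certificate there has positive weight on every ordered pair of distinct iterates.

Finite-memory Lyapunov searches [11] and certificate sparsification [12] seek simpler proofs. Our theorems show that, under initial-distance normalization, no fixed range can play the role that range two plays in [4]. None of the cited works gives the local worst cases or the least range.

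Several ingredients are prior work. The coordinates in (2.1) come from the curvature subtraction and conjugation of [2], and the Huber and quadratic extremizers are those of [2, 5]. Building a certificate from intervals is Zhao's idea [8]. The weights in Lemma 2.2 solve the two recurrences of [1, Section 3] with two factors held constant. Planar rotations are familiar worst cases for monotone operators [13].

### 1.2 Notation

Put

$$\varepsilon=2-h=1-r,\qquad b=a+r=(1-\kappa)h,\qquad t_j=\sum_{0\le l<j}a^l .$$

Then $0<r<a\le1$, $1+\kappa S_j=a^{-j}$, and $a^j(1+S_j)=1+bt_j$. Set $x_{N+1}=x_N-hg_N$ and

$$y_i=x_i-g_i,\quad p_i=g_i-\kappa x_i,\quad \psi_i=Q(*,i),\quad \gamma_i=\|g_i\|^2,\quad F_i=f_i-\tfrac12\gamma_i .$$

The letters $c,C$ denote positive constants independent of $N$, $k$ and the trajectory.

# 2 Identities for the interpolation quantities

**Lemma 2.1.** *Every trajectory satisfies*

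$$Q(i,j)=\psi_j-\psi_i-\langle y_i,p_j-p_i\rangle,\tag{2.1}$$

$$2Q(i,j)=2(1-\kappa)\big(F_i-F_j-\langle g_j,y_i-y_j\rangle\big)-\kappa\|y_i-y_j\|^2,\tag{2.2}$$

*and, for $j\ne*$,*

$$2hQ(i,j)=2b(F_i-F_j)+a\|x_j-y_i\|^2-\|x_{j+1}-y_i\|^2-(a-r^2)\gamma_j.\tag{2.3}$$

*Proof.* The terms of $Q(i,j)$ involving both indices sum to $-\langle p_j,y_i\rangle$. Hence $Q(i,j)=Q(i,*)+\psi_j-\langle p_j,y_i\rangle$, and $Q(i,i)=0$ gives (2.1). For (2.2), write $g_j-\kappa g_i=(1-\kappa)g_j-\kappa(g_i-g_j)$ and complete the square. For (2.3), put $e=y_j-y_i$ and use

$$a\|e+g_j\|^2-\|e-rg_j\|^2=2b\langle e,g_j\rangle-\kappa h\|e\|^2+(a-r^2)\gamma_j.\qquad\square$$

Put $z_i=y_i+p_i=(1-\kappa)x_i$, and note that $p_i+\kappa y_i=(1-\kappa)g_i$. The update becomes

$$y_{i+1}+p_{i+1}=ay_i-rp_i.\tag{2.4}$$

Conversely, any solution of (2.4), together with arbitrary numbers $\psi_i$, defines a trajectory. If we take an orthogonal sum of such data and add the numbers $\psi_i$, the quantities $Q$ add.

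Now let the trajectory be $k$-local. By (2.2) it is also $k$-local for curvature zero, and $F_i\ge0$. On admissible pairs, (2.2) gives $\langle g_i-g_j,y_i-y_j\rangle\ge0$. Thus $\|g_i-g_j\|$ and $\|y_i-y_j\|$ are at most $\|x_i-x_j\|$.

Likewise (2.1) gives $\langle p_i-p_j,y_i-y_j\rangle\ge0$. Expanding (2.4) then yields

$$\|x_{i+1}-x_{j+1}\|^2\le a^2\|x_i-x_j\|^2-(a^2-r^2)\|p_i-p_j\|^2\tag{2.5}$$

on admissible pairs, where the successor of $*$ is $*$. In particular $\gamma_i$ is nonincreasing. Finally, summing (2.3) with $i=*$ gives

$$\|x_s\|^2\ge a^{s-n}\|x_n\|^2+\sum_{j=s}^{n-1}a^{s-j-1}\big(2bF_j+(a-r^2)\gamma_j\big)\qquad(s\le n\le N+1).\tag{2.6}$$

Define

$$\Gamma_j=r^2\gamma_j-\gamma_{j+1},\qquad X_j=2(1-\kappa)(F_j-F_{j+1})-\kappa\Gamma_j .$$

**Lemma 2.2** (Two interval identities). *For $0\le s<n\le N$, put $e=y_n-y_s$ and*

$$v_j^+=1+ba^{-j-1}(t_n-t_{j+1}),\qquad v_j^-=r/a+ba^{-j-1}(t_j-t_s).$$

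*Then*

$$2Q(s,n)+2b\sum_{s<j<n}a^{n-1-j}Q(s,j)=\sum_{j=s}^{n-1}(\Gamma_j+v_j^+X_j)-\|e\|^2,\tag{2.7}$$

$$\frac{2r}aQ(n,s)+2b\sum_{s<j<n}a^{s-1-j}Q(n,j)=\sum_{j=s}^{n-1}(\Gamma_j-v_j^-X_j)+\|e\|^2.\tag{2.8}$$

*Proof.* Divide each left side by $1-\kappa$. Apply (2.3) inside the sum and (2.2) to the remaining term.

In (2.7) the distances telescope to $a^{n-1-s}r^2\gamma_s-\|e+g_n\|^2$. The term $Q(s,n)$ cancels $\langle e,g_n\rangle$, leaving

$$\sum_{j=s}^{n-1}\big(a^{n-1-j}\Gamma_j+2v_j^+(F_j-F_{j+1})\big)-\frac{\|e\|^2}{1-\kappa}.$$

In (2.8) they telescope to $a^{-1}\|e+rg_s\|^2-a^{s-n}\gamma_n$. The term $Q(n,s)$ cancels $\langle e,g_s\rangle$, leaving

$$\sum_{j=s}^{n-1}\big(a^{s-1-j}\Gamma_j-2v_j^-(F_j-F_{j+1})\big)+\frac{\|e\|^2}{1-\kappa}.$$

Conclude with $1-\kappa v_j^+=(1-\kappa)a^{n-1-j}$ and $1+\kappa v_j^-=(1-\kappa)a^{s-1-j}$. $\square$

# 3 The upper bounds with a delay

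Take a $k$-local trajectory with $\|x_0\|=1$. All error terms below are uniform over such trajectories.

### 3.1 Adjacent estimates

Use (2.6), and Lemma 2.2 with $n=s+1$, at curvature zero. They give $\sum_jF_j\le\frac12$ and

$$f_{j+1}\le f_j-\tfrac{1-r^2}2\gamma_j=r^2f_j+(1-r^2)F_j,\qquad \Gamma_j+\varepsilon(F_j-F_{j+1})\ge0.\tag{3.1}$$

Thus $U_j=\gamma_j+\varepsilon F_j$ satisfies $U_0\le2$ and $U_{j+1}\le r^2U_j+2\varepsilon^2F_j$. Consequently

$$\gamma_j\le r^{2(j-i)}U_i+\varepsilon^2\qquad(i\le j).\tag{3.2}$$

For the rest of this section assume the hypotheses of Theorem 1.1. Decreasing $k$ can only increase $G_k$ and $V_k$. The claimed asymptotics are continuous in $\alpha$, so we may assume that $\alpha<1$ and $k$ is even. Then $k\varepsilon\to0$.

Fix $\tau<\tau_1<\tau_2<1$, and put

$$m_1=\lfloor\tau_1N\rfloor,\qquad n=\lfloor\tau_2N\rfloor,\qquad T=\lceil1/\varepsilon\rceil,\qquad \Sigma=a^{-2m_1}\|x_{m_1}\|^2\le1 .$$

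By (2.5), $(a^2-r^2)\sum_{i<m_1}\|p_i\|^2\le1-\Sigma$. Also $a^2-r^2\sim1-r^2$ and $\|p_i\|^2\ge\gamma_i-2\kappa$. Hence

$$(1-r^2)\sum_{i<m_1}U_i\le1-\Sigma+o(1).$$

Multiply (3.2) by $(1-r^2)r^{2i}$ and sum over $i<m_1$ to obtain

$$\gamma_j\le r^{2j}\big(1-\Sigma+o(1)\big)+\varepsilon^2\qquad(j\ge m_1).\tag{3.3}$$

### 3.2 Descent after the delay

For $d\le k$, let $\Omega_d(i)=\|x_{i+d}-x_i\|^2$. By (2.5), $\Omega_d(i+1)\le a^2\Omega_d(i)$. At curvature zero, (2.3) gives, for admissible pairs,

$$2h(F_i-F_j)\ge\|x_{j+1}-y_i\|^2-\|x_j-y_i\|^2.\tag{3.4}$$

Sum this over $i\le j<i+d$, and use $\Omega_d(i)\le2\gamma_i+2\|x_{i+d}-y_i\|^2$. The result is

$$\Omega_d(i)\le4\gamma_i+4h\sum_{0\le l<d}(F_i-F_{i+l}).$$

Average with the weights $T^{-2}(T-|i-m_1+T|)_+$, which have total mass one and increments at most $T^{-2}$. Since $\sum_jF_j\le\frac12$, the average of $F_i-F_{i+l}$ is at most $l/T^2$. Monotonicity and (3.2) give

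$$\Omega_d(i)\le\bar\Omega:=C(r^{2m_1}+k^2\varepsilon^2)\le kN^{-1-c}\qquad(i\ge m_1,\ d\le k).\tag{3.5}$$

The last inequality uses $2\beta\tau_1>1-\alpha$ and $\alpha<1$.

The right side of (3.4) is affine in $y_i=(rx_i+x_{i+1})/h$. For $1\le d<k$ and $i\ge m_1$, therefore,

$$\begin{aligned}2h^2(F_i-F_{i+d})&\ge r\big(\Omega_{d+1}(i)-\Omega_d(i)\big)+\Omega_d(i+1)-\Omega_{d-1}(i+1)\\&\ge\Omega_{d+1}(i)-\Omega_{d-1}(i)+\Omega_d(i+1)-\Omega_d(i)-\varepsilon\bar\Omega .\end{aligned}$$

Sum over *odd* $d<k$ and over $s\le i<s'$. The first difference telescopes in $d$ and the second in $i$. Define the weighted average

$$\bar F_s=\frac4{k^2}\sum_{d<k,\ d\text{ odd}}\ \sum_{0\le l<d}F_{s+l}.$$

By (3.5), $(1+N\varepsilon)\bar\Omega/k=o(1/N)$. We obtain

$$\bar F_s-\bar F_{s'}\ge\frac2{h^2k^2}\sum_{i=s}^{s'-1}\Omega_k(i)-o(1/N)\qquad(m_1\le s\le s'\le N-k).\tag{3.6}$$

Put $u=\sqrt{\Omega_k(n)}/(hk)$, $S=S_{n-m_1}$ and $A=1+\kappa S$. For $m_1\le s\le n$, (3.6) gives

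$$\bar F_s\ge\bar F_n+2u^2\sum_{i=s}^{n-1}a^{2(i-n)}-o(1/N).$$

Insert this in (2.6) from $m_1$ to $n$, using $\sum_{j=m_1}^{n-1}a^{-j}F_j\ge\sum_{s=m_1}^{n-k}a^{-s}\bar F_s$. Summing the geometric series, or the arithmetic ones when $\kappa=0$, gives

$$2b\sum_{s=m_1}^{n-k}a^{m_1-s-1}\sim2S,\qquad 4b\sum_{s=m_1}^{n-k}a^{m_1-s-1}\sum_{i=s}^{n-1}a^{2(i-n)}\sim S^2 .$$

We arrive at a delayed form of the joint potential of [1]:

$$A\|x_n\|^2+2S\bar F_n+S^2u^2\le a^{2m_1}\Sigma+o(1).\tag{3.7}$$

### 3.3 The last gradient

Apply (2.8) at curvature zero to $[s,s+k]$, where $n\le s\le N-k$:

$$\sum_{0\le l<k}\big(2(r+hl)(F_{s+l}-F_{s+l+1})-\Gamma_{s+l}\big)\le\Omega_k(s)\le h^2k^2u^2 .$$

By (3.1) and $2r+\varepsilon=h$, the left side is at least $-(h/\varepsilon)\sum_l(2l+1)\Gamma_{s+l}$. The average $\bar\gamma_s=k^{-2}\sum_{0\le l<k}(2l+1)\gamma_{s+l}$ thus satisfies

$$\bar\gamma_{s+1}\le r^2\bar\gamma_s+(1-r^2)u^2 .$$

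Since $\gamma_i$ is nonincreasing, $\gamma_N\le r^{2(N-k+1-n)}\gamma_n+u^2$. Also $r^{2(N-n)}\varepsilon^2=o(N^{-2})$. Now (3.3) and (3.7) give

$$\gamma_N\le\big(1-\Sigma+o(1)\big)r^{2N}+\frac{\Sigma+o(1)}{(S_n-S_{m_1})^2}.$$

Bound this combination by the larger branch. Letting $N\to\infty$, then $\tau_2\uparrow1$ and $\tau_1\downarrow\tau$, proves the upper bound on $G_k$.

### 3.4 The last objective gap

Let $\varphi=\bar F_{N-k}$. Monotonicity of $f_i$ and $\gamma_i$ gives $f_N\le\varphi+\gamma_{N-k}/2$. By (3.6), $\bar F_s\ge\varphi-o(1/N)$ for $m_1\le s\le N-k$. By (3.7), $u$ and $\varphi$ are $O(1/N)$.

Let $D$ be the largest multiple of $k$ not exceeding $N-n$. Then $\|x_{n+D}-x_n\|\le2Du$, and (2.6) yields

$$4D\varphi\le\|x_n\|^2-a^{-D}\|x_{n+D}\|^2+o(1)\le4a^{-D}Du\|x_n\|-2\kappa D\|x_n\|^2+o(1).$$

Here $a^{-D}=1+O(1-\tau_2)$. Moreover, $(Su-A\|x_n\|)^2\ge0$ says that

$$A\|x_n\|^2+S^2u^2\ge2AS\big(u\|x_n\|-\tfrac\kappa2\|x_n\|^2\big).$$

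Combining these with (3.7) gives $2S(1+A)\varphi\le a^{2m_1}\Sigma+O(1-\tau_2)+o(1)$. Since $a^{-2m_1}S(1+A)=S_{2n}-S_{2m_1}$, (3.3) implies

$$f_N\le\frac{\Sigma+O(1-\tau_2)+o(1)}{2(S_{2n}-S_{2m_1})}+\frac{1-\Sigma+o(1)}2\,r^{2N}.$$

The same passage to the limit proves the upper bound on $V_k$.

# 4 Sharpness of the delay

Assume the first two limits in (1.2), and keep $T=\lceil1/\varepsilon\rceil$. In this section $m$ is a free integer.

**Proposition 4.1** (Delayed Huber trajectory). *For large $N$, let $1\le k\le1/\varepsilon$, $0\le m\le N-4T$ and $\xi\ge0$. There is a $k$-local trajectory with $\|g_N\|\ge1$, $f_N\ge\xi+\kappa\xi^2/2$, and*

$$(1-\kappa)\|x_0\|\le a^{-N}\xi+S_N-S_m+Ckr^{-2m}\log^2N .$$

The trajectory is an orthogonal sum of three components. The first switches on a Huber slope after time $m$, which requires the function value to rise. The second, a rotating oscillation, supplies that rise. The third has enough interpolation surplus to absorb the errors of the other two. Throughout, $d=|i-j|$.

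### 4.1 The delayed slope

Let $\chi(t)=\sin(\pi(t-m)/T)$ on $[m,m+T]$ and $\chi=0$ elsewhere. Put $\sigma(t)=(2/T)\int_{-\infty}^t\chi^2$, which increases from zero to one.

In dimension one, set $p_i=\sigma(i)$ and $y_N=\xi$, and solve (2.4) backward for $y_i$. Put

$$\psi_i=\sum_{l<i}y_l(p_{l+1}-p_l),\qquad Y=y_m,\qquad \Phi=\psi_N .$$

The $y_i$ are nonnegative and nonincreasing, and

$$z_0=a^{-m}Y\le D_0:=a^{-N}\xi+S_N-S_m .$$

Since $Y\ge3hT$ and $0\le y_i-y_{i+1}\le(1-a)y_i+h$, we have $y_i-y_{i+1}=O(\varepsilon Y)$. As $(1-a)T\to0$, also $y_{m+T}\ge Y/2$. By (2.1),

$$Q(i,j)=O(d^2\varepsilon^2Y).\tag{4.1}$$

For $m<i\le m+T$, the ratio $\psi_i/p_i$ is a running weighted average of $y_m,\dots,y_{i-1}$. It decreases to $\Phi\in[Y/2,Y]$. Therefore

$$0\le\psi_i-\Phi\sigma(i)\le p_iy_i.\tag{4.2}$$

For all other $i$ the middle expression is zero, so (4.2) holds everywhere.

### 4.2 The rotating oscillation

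Any sequence of vectors $\zeta_i$ solves (2.4) through

$$p_i=a\zeta_i-\zeta_{i+1},\qquad y_i=r\zeta_i+\zeta_{i+1},\qquad z_i=b\zeta_i.\tag{4.3}$$

Let $\theta=\sqrt{\varepsilon/k}$ and $v(t)=\chi(t)(\cos\theta t,\sin\theta t)$. Take

$$\zeta_i=(-1)^iv(i),\qquad \psi_i=-\Pi\sigma(i),\qquad \Pi=\tfrac12(1+a)\theta^2T\asymp1/k .$$

Then $z_0=0$, $p_i=(-1)^i\hat p(i)$ and $y_i=(-1)^i\hat y(i)$, where

$$\hat p(t)=av(t)+v(t+1),\qquad \hat y(t)=-\varepsilon v(t)-\int_t^{t+1}v' .$$

Differentiate $\langle v(s),v(t)\rangle=\chi(s)\chi(t)\cos\theta(s-t)$, using $|\chi'|\le\pi\varepsilon$ and $k\theta^2=\varepsilon$. For $|s-t|\le3k$, wherever the derivatives exist,

$$\langle v'(s),v(t)\rangle=O(\varepsilon),\qquad \langle v'(s),v'(t)\rangle=\theta^2\chi(t)^2+O(\varepsilon^2).$$

Indeed, the second error is $O(\varepsilon^2+k\varepsilon\theta^2+k^2\theta^4)$. For $|s-t|\le k$ it follows that

$$\langle\hat y(s),\hat p(t)\rangle=O(\varepsilon),\qquad \langle\hat y(s),\hat p'(t)\rangle=-\Pi\sigma'(t)+O(\varepsilon^2).$$

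For $d\le k$, (2.1) now gives

$$Q(i,j)=\begin{cases}-\int_i^j\big(\Pi\sigma'(t)+\langle\hat y(i),\hat p'(t)\rangle\big)\,dt=O(d\varepsilon^2),&d\text{ even},\\[2pt] \psi_j-\psi_i+\langle\hat y(i),\hat p(j)+\hat p(i)\rangle=O(\varepsilon),&d\text{ odd}.\end{cases}$$

Multiply these vectors by $\sqrt{\Phi/\Pi}$ and these $\psi_i$ by $\Phi/\Pi=O(kY)$, and add the delayed slope. By (4.1) and (4.2), the sum has $Q(*,i)\ge0$ and, on admissible pairs,

$$Q(i,j)\ge\begin{cases}-CkY\varepsilon^2d,&d\text{ even},\\-CkY\varepsilon,&d\text{ odd, or }j=*.\end{cases}\tag{4.4}$$

From time $m+T$ onward, the sum has constant $p_i$ and zero $\psi_i$. Negative values on admissible pairs therefore occur only when the indices are at most $m+2T$.

### 4.3 The surplus component

Put $r_1=re^{-1/N}$, $r_2=re^{-2/N}$, $\rho=r_1r_2$ and $\eta=ar-\rho$. Choose $\zeta_0,\dots,\zeta_{N+1}$ that are orthogonal for odd $d$ and have, for even $d$, inner products

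$$E_{ij}=\rho^{(i+j)/2}e^{-d/(2N)}=r_1^{\min(i,j)}r_2^{\max(i,j)} .$$

Such vectors exist because the kernel $e^{-|i-j|/(2N)}$ is positive semidefinite. Use (4.3) and set $\psi_i=\eta\rho^i/2$.

Direct expansion gives $\langle p_j,y_i\rangle=\eta E_{ij}$ for even $d$. For odd $d$, with $E_{ij}$ defined by the same formula, the value is $(ar_1-rr_2)E_{ij}$ if $j>i$ and $(ar_2-rr_1)E_{ij}$ if $j<i$. For large $N$, each of

$$\eta,\qquad \eta-(ar_1-rr_2)=(a+r_2)(r-r_1),\qquad \eta-(ar_2-rr_1)=(a+r_1)(r-r_2)$$

is at least $1/N$. Moreover,

$$Q(i,j)=\tfrac\eta2(\rho^i+\rho^j)-\langle p_j,y_i\rangle,\qquad Q(i,*)=Q(*,i)=\tfrac\eta2\rho^i .$$

By the arithmetic–geometric mean inequality, all these quantities are nonnegative. For indices at most $m+2T$, they are at least $cr^{2m}d/N^2$ when $d$ is even, and at least $cr^{2m}/N$ in the odd and starred cases.

Scale this component so that its $Q$ is multiplied by $C_1kY(N\varepsilon)^2r^{-2m}$. Since $N\varepsilon\ge1$, a large constant $C_1$ makes the surplus cover (4.4). The sum of the three components is then $k$-local. As $Y\le D_0$,

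$$\|z_0\|^2\le D_0^2+CkD_0r^{-2m}\log^2N,$$

which gives the distance bound.

The slope coordinate gives $\|g_N\|\ge1$ and $\|y_N\|\ge\xi$. Also $Q(N,*)\ge\xi$, so (2.2) gives $f_N\ge\xi+\kappa\xi^2/2$. This proves Proposition 4.1. $\square$

### 4.4 Completion of Theorems 1.1 and 1.2

The quadratic $x^2/2$ attains the branches $r^N$ and $r^{2N}/2$. When $\alpha=1$, the other lower bounds follow from (1.1).

When $\alpha<1$, apply Proposition 4.1 with $m=\lfloor\tau'N\rfloor$, where $0\le\tau'<\tau$. Its error term is $N^{\alpha+2\beta\tau'+o(1)}=o(N)$. The choice $\xi=0$ gives $G_k\ge(1-o(1))/(S_N-S_m)$. The choice $\xi=a^m(S_N-S_m)$ gives

$$V_k\ge\frac{1-o(1)}{2(S_N-S_m)(a^{-N}+a^{-m})}=\frac{1-o(1)}{2(S_{2N}-S_{2m})}.$$

Letting $\tau'\uparrow\tau$ completes Theorem 1.1.

At the two optimal steps, $r^{-N}\asymp N$ and $r^{-2N}\asymp N$ respectively. Thus $\beta=1$ and $\beta=\frac12$. Substitution gives Theorem 1.2(i).

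For the lower bound in (ii), take $\xi=N-m=\lceil2\varepsilon^{-1}\log\log N\rceil$ in Proposition 4.1. The error is $O(N/\log^2N)=o(\xi)$, so $V_k\ge c/\xi$.

For the upper bound, normalize $\|x_0\|=1$, so that $f_0\le1$. Iterate the first inequality in (3.1), which needs only $k\ge1$, and sum:

$$(N-m)f_N\le\sum_{j=m+1}^Nf_j\le\frac{r^{2m}}{1-r^2}+\frac12 .$$

Take $N-m=\lfloor\log\log N/(2\log(1/r))\rfloor$. Then $r^{2m}\le r^{2N}\log N=O(\varepsilon)$, so the right side is bounded. Both estimates give $V_k\asymp\log N/(N\log\log N)$, whereas $V_N\asymp1/N$. $\square$

# 5 An exact certificate of logarithmic range

In Sections 5 and 6, fix $0<\kappa<1$ and use the optimal step $r^{-N}=1+S_N$. Constants may depend on $\kappa$, and $N$ is large. We have

$$(a/r)^N=1+bt_N=\frac{1-(1-\kappa)a^N}\kappa\to\frac1\kappa .$$

Thus $\log(a/r)\asymp1/N$, and both $\log(1/a)$ and $\log(1/r)$ equal $\Lambda+O(1/N)$.

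### 5.1 Reduction to a scalar covering problem

Put $q=(a/r)^2$ and

$$H_j=\frac{(1+bt_j)^2-q^j}{2b^2},\qquad P_j=\frac{r^{-2j-2}-1}2,\qquad B_j^{s,n}=(t_j-t_s)_+(t_n-t_j)_+ .$$

Note that $H_0=H_N=0$. For nonnegative weights $w_{s,n}$ on intervals in $[0,N]$, call $\sum_{s\le j<n}w_{s,n}$ the *load* at $j$.

**Lemma 5.1.** *Suppose $H=\sum w_{s,n}B^{s,n}$ with nonnegative weights on intervals of length at most $k$, and the load is at most $P_j$ for every $j<N$. Then $G_k=r^N$.*

*Proof.* Take a $k$-local trajectory and let $J_j=2\Gamma_j+(a-r)X_j/a$. For $s\le j<n$,

$$v_j^+-v_j^-=\frac{a-r}a+ba^{-2j-1}\big(B^{s,n}_{j+1}-B^{s,n}_j\big).$$

Adding (2.7) and (2.8) therefore gives, for $n-s\le k$,

$$\sum_{j=s}^{n-1}\Big(J_j+ba^{-2j-1}\big(B^{s,n}_{j+1}-B^{s,n}_j\big)X_j\Big)\ge0 .$$

In particular $J_j\ge0$. Sum with the weights $w_{s,n}$, and add multiples of $J_j$ to raise each load to $P_j$. The identity $a(1+S_{j+1})=1+S_j+b$ implies

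$$ba^{-2j-1}(H_{j+1}-H_j)=S_{j+1}-\frac{a-r}aP_j .$$

Hence, after summation by parts,

$$\begin{aligned}0&\le\sum_{j<N}(S_{j+1}X_j+2P_j\Gamma_j)\\&=\sum_{j<N}a^{-j-1}\big(2b(F_j-F_N)+(a-r^2)\gamma_j\big)+(a^{-N}-r^{-2N})\gamma_N .\end{aligned}$$

By (2.6), $F_N\ge0$ and $\gamma_N\le\|x_N\|^2$, this is at most $\|x_0\|^2-r^{-2N}\gamma_N$. The quadratic gives equality. $\square$

### 5.2 A covering with spare load

Write $q^j=\mathcal E(t_j)$, where $\mathcal E(t)=(1-(1-a)t)^{-\nu}$ with $\nu>0$. All derivatives of $\mathcal E$ are positive on $[0,t_N]$. Square brackets will denote divided differences.

Since $H_N=0$, the numbers $H_j/(t_N-t_j)$ are the values at $t_j$ of $\mathcal E[t,t_N]/(2b^2)$ plus an affine function. This sum is convex. It vanishes at $t_0$ and is positive at $t_1$. Its successive slopes $\ell_0,\dots,\ell_{N-2}$ are therefore positive and nondecreasing.

With $\ell_{-1}=0$ and $w_s=\ell_s-\ell_{s-1}$, we obtain

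$$H=\sum_{s=0}^{N-2}w_sB^{s,N}.\tag{5.1}$$

The load is $\ell_j$, where $\ell_{N-1}:=\ell_{N-2}$. For $j\le N-2$ and $n=N-j-1$,

$$2\ell_j+1=\frac{\mathcal E[t_j,t_{j+1},t_N]}{b^2}\le\frac{q^N-q^{j+1}}{b^2(t_N-t_j)(t_N-t_{j+1})}\le\frac{(1-a)^2(q^N-q^{j+1})}{b^2a^{2j+1}(1-a^n)^2}.$$

We claim that

$$\frac{q^N-q^{j+1}}{q^N-1}\le(1-a^n)^2 .$$

For $n\le\sqrt N$, the left side is $O(N^{-1/2})$ and the right side is at least $\kappa^2$. For $n>\sqrt N$, the left side is at most $1-c/N$ and the right side is at least $1-2a^{\sqrt N}$. This proves the claim.

Also $(1-a)^2(q^N-1)\le h^2(1-\kappa^2)\le2b$ and $b\ge2r$. Thus $2\ell_j+1\le r^{-1}a^{-2j-1}$ for all $j<N$. Since $2P_j+1=r^{-1}a^{-2j-1}(a/r)^{2j+1}$, we conclude that

$$w_s\le Ca^{-2s},\qquad P_j-\ell_j\ge c\,a^{-2j}\,\frac{j+1}N.\tag{5.2}$$

### 5.3 Truncation

Let $k\ge2$. In (5.1), replace $[s,N]$ by $[s,\min(s+k,N)]$. No load increases. The uncovered remainder $R_j$ vanishes at $0$ and $N$, and (5.2) gives

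$$0\le R_j\le C\sum_{s<j}w_s\,a^s\,a^{s+k}\le Cja^k .$$

The sequence $B^{j-1,j+1}$ equals $a^{2j-1}$ at $j$ and vanishes elsewhere. These length-two intervals cover the remainder exactly, with additional load at most $Ca^{-2j}(j+1)a^k$.

By (5.2), the total load is at most $P_j$ once $a^k\le c/N$ for a small enough $c$. Lemma 5.1 gives $K_N\le\Lambda^{-1}\log N+C$.

# 6 Sharpness of the logarithmic range

At the optimal step, the Huber and quadratic trajectories are both extremal. We perturb both to increase the last-gradient ratio. A third coordinate, decaying slightly faster, restores the local inequalities at a smaller cost.

**Proposition 6.1.** *There is $C_0=C_0(\kappa)$ with the following property. If $N$ is large, $k\ge1$ and $r^k\ge C_0k^3/N$, then some $k$-local trajectory in $\mathbb R^3$ has $\|g_N\|>r^N\|x_0\|$ and $Q(i,j)\ge0$ for all $i>j$.*

*Proof.* The hypothesis gives $k=O(\log N)$. For large $C_0$ it also gives $k^3\log(a/r)\le\frac18$. Put

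$$\varrho=re^{-1/(2k)},\quad \vartheta=\frac{r-\varrho}{a+\varrho},\quad \delta=\frac{r^k}{8k^2},\quad \omega=\frac{(1+\delta)\vartheta}2,\quad Y=\frac{a^{-N}}\kappa .$$

For small $\eta>0$, define three coordinates.

1. Set $p_i=1-\eta\omega Y^{-1}(\varrho^2/a)^i$, $\psi_i=(1-p_i)/\kappa$ and $y_N=\eta\varrho^{2N}$. Solve (2.4) backward for $y_i$.
2. Set $y_i=-\eta\omega(-\varrho^2/r)^i$, $\psi_i=0$ and $p_N=(-r)^N$. Solve (2.4) backward for $p_i$.
3. Set $p_i=\sqrt\eta\,(-\varrho)^i$, $y_i=\vartheta p_i$ and $\psi_i=0$. The choice of $\vartheta$ ensures (2.4).

We let $\eta\to0$ with $N$ and $k$ fixed. In the first coordinate $y_i=S_{N-i}+O(\eta)$, where $S_{N-i}=Ya^i-1/\kappa$. In the second, $p_i=(-r)^i+O(\eta)$.

*Interpolation.* The sum has $Q(*,i)\ge0$. For $i<N$, $Q(i,*)=S_{N-i}+O(\eta)$, while $Q(N,*)=\eta(1-\delta\vartheta)\varrho^{2N}+O(\eta^2)$. These are positive for small $\eta$.

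For a signed lag $d=j-i\ne0$, (2.1) gives the three contributions to $Q(i,j)$, up to $O(\eta^2)$, as

$$\eta\omega\varrho^{2i}\big((\varrho^2/a)^d-1\big),\qquad \eta\omega\varrho^{2i}\big((-r)^d-1\big),\qquad \eta\vartheta\varrho^{2i}\big(1-(-\varrho)^d\big).$$

Their sum is $\eta\vartheta\varrho^{2i+d}\Psi(d)$, where

$$\Psi(d)=\frac{1+\delta}2\big((\varrho/a)^d+(-r/\varrho)^d\big)-(-1)^d-\delta\varrho^{-d}.$$

For every $d\le k$, including negative $d$,

$$(\varrho/a)^d\ge e^{-d/(2k)}-\frac1{8k^2},\qquad \delta\varrho^{-d}\le\frac1{4k^2}.$$

Consequently

$$\Psi(d)\ge\begin{cases}\cosh\frac d{2k}-1-\frac3{8k^2}>0,&d\ne0\text{ even},\\[2pt] 1-\frac98\sinh\frac12-\frac38>0,&d\text{ odd}.\end{cases}$$

There are finitely many pairs, so all required inequalities hold for small $\eta$.

*Gain.* Let

$$\mathcal D(\eta)=\|z_0\|^2-r^{-2N}\|p_N+\kappa y_N\|^2=(1-\kappa)^2\big(\|x_0\|^2-r^{-2N}\gamma_N\big).$$

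The choice of step gives $\mathcal D(0)=0$. In the first two coordinates, (2.4) gives respectively

$$z_0=a^{-N}z_N+b\sum_{j<N}a^{-j-1}p_j,\qquad z_0=(-r)^{-N}z_N-b\sum_{j<N}(-r)^{-j-1}y_j .$$

At $\eta=0$ these equal $Y(1-(1-\kappa)a^N)$ and $1$. In the third coordinate $z_0=\sqrt\eta\,b/(a+\varrho)$.

Differentiate and sum the geometric series. Their tails and all terminal terms contribute $O(k(e^{-N/k}+a^N))=o(1/N)$. Thus

$$\begin{aligned}\mathcal D'(0)&=\frac{b^2}{(a+\varrho)^2}-2b\omega\Big(\frac a{a^2-\varrho^2}+\frac r{r^2-\varrho^2}\Big)+o(1/N)\\&=\frac b{a+\varrho}\Big[\frac{a+r}{a+\varrho}-(1+\delta)\Big(\frac a{a+\varrho}\,\frac{r-\varrho}{a-\varrho}+\frac r{r+\varrho}\Big)\Big]+o(1/N).\end{aligned}$$

Now $(r-\varrho)/(a-\varrho)=1-O(k/N)$, and $r/(r+\varrho)\ge\max\{\frac12,\,r/(a+\varrho)\}$. The bracket is therefore at most $-\delta/2+Ck/N$. Since $\delta\ge C_0k/(8N)$, a large $C_0$ makes $\mathcal D'(0)<0$. Hence $\mathcal D(\eta)<0$ for small $\eta>0$. $\square$

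The hypothesis of Proposition 6.1 holds for $k=\lfloor\Lambda^{-1}(\log N-3\log\log N)-C\rfloor$ when $C$ is large. Together with Section 5, this proves Theorem 1.3.

# 7 Scope and disclosure

**Contribution assessment.** For fixed $0<\kappa<1$ at the optimal step, the all-pairs certificate of [1] can be replaced by one of logarithmic range. The leading constant of that range cannot be reduced. When $\kappa N$ has a finite limit, a range $N^\alpha$ with $\alpha<1$ already worsens the leading term of both bounds at their optimal steps.

The examples are only locally interpolable, so they do not contradict (1.1). The lower bounds concern the distance in time between compared iterates. They do not exclude proofs with a few long-range pairs, or potentials that aggregate the whole history. We do not treat the regime $\kappa\to0$ with $\kappa N\to\infty$, and Theorem 1.3 leaves an additive gap of order $\log\log N$.

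**Disclosure.** An AI system produced the proofs and the text. No numerical computation is used. The work has not been formalized or peer reviewed, and the comparison with earlier work is limited to the sources below.

## References

[1] D. D. Goyal. The exact last-gradient bound for constant-step gradient descent in the strongly convex case. Manuscript, revised 1 November 2026.

[2] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* **161** (2017), 307–345.

[3] J. Kim. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427, v2, 2025.

[4] T. Rotaru, F. Glineur, and P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. *Mathematical Programming*, 2026. arXiv:2406.17506.

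[5] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* **145** (2014), 451–482.

[6] B. Grimmer, K. Shu, and A. L. Wang. A strengthened conjecture on the minimax optimal constant stepsize for gradient descent. arXiv:2407.11739, 2024.

[7] L. Zhang. The Grimmer–Shu–Wang certificate and the Drori–Teboulle minimax constant-stepsize bound for $N\ge3$. arXiv:2605.11421, 2026.

[8] J. Zhao. Constant steps are s-composable: an exact interpolation certificate for gradient descent. arXiv:2609.11784, 2026.

[9] S. R. Chikhi. Last-iterate performance of gradient descent and relaxed proximal point via $s$-composability. arXiv:2609.13765, 2026.

[10] J. D. Jones. Sharp last-iterate bounds and extremal trajectories for constant-step gradient descent. Repository *thg-gradient-curve*, 2026.

[11] A. Taylor, B. Van Scoy, and L. Lessard. Lyapunov functions for first-order methods: tight automated convergence guarantees. *International Conference on Machine Learning*, 2018.

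[12] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

[13] G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM Journal on Optimization* **30** (2020), 1905–1921.
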